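\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sg}{\mathsf{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[2]{\medskip\noindent\textit{\textbf{Step #1:} #2}}

\title{Oxytaxis makes optimal antiangiogenic therapies bang-bang\\ in a glioblastoma model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the structure of optimal therapies in a Keller--Segel type model of glioblastoma growth in a bounded planar domain. The controls are a chemotherapy and an antiangiogenic therapy, both depending on space and time. The cost is linear in the doses, so the first-order conditions leave room for intermediate doses (singular arcs). We prove that oxytaxis excludes them for the antiangiogenic therapy. If the oxytactic sensitivity $\chi$ and the price of this drug are positive, the initial tumor is nonzero and the proliferation rate is $C^2$, then every locally optimal antiangiogenic therapy takes only the values $0$ and $1$, whatever the targets are. If the price is bounded away from zero, we also obtain a power bound for the measure of the set where the switching function is small, and we show that nearly optimal therapies are nearly bang-bang. Both estimates hold away from the initial time, and up to it for smooth positive data. Finally, we consider a family of homogeneous problems whose unique optimum for $\chi=0$ is a constant intermediate dose. For small $\chi>0$ this dose is replaced by a fine space-time pattern, which lowers the cost by an amount of exact order $\chi^2$ and whose mean number of switches per point is at least of order $1/\chi$.
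\end{abstract}

\section{Introduction}

Systems of Keller--Segel type \cite{KS} describe cells that follow the gradient of a chemical substance. In the glioma model of \cite{LRV} this substance is oxygen. Forero-Hern\'andez, Guill\'en-Gonz\'alez and Villamizar-Roa \cite{FGV} added two therapies to that model, proved that optimal therapies exist, and derived first-order optimality conditions. Related results for other controlled chemotaxis systems can be found in \cite{BGPR,SWY}, and second-order sufficient conditions for a phase field tumor model in \cite{CSS}.

A feature of \cite{FGV} is that each drug is charged linearly. The first-order conditions then prescribe no dose or the full dose according to the sign of a switching function, and they prescribe nothing where this function vanishes. Such singular arcs matter: in a standard ODE model of antiangiogenic treatment, the optimal protocols are built around one \cite{LS}. We ask whether an intermediate antiangiogenic dose can still be optimal when the cells are able to move in response to it. We show that it cannot, however weak the oxytaxis is, and we describe in a model case what takes its place.

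Let $\Omega\subset\R^2$ be a bounded smooth domain, $0<T<\infty$ and $Q=\Omega\times(0,T)$. The tumor density $u$ and the oxygen concentration $\sigma$ satisfy
\begin{equation}\label{state}
\begin{cases}
\partial_tu=D_u\Delta u-\chi\nabla\cdot(u\nabla\sigma)+f(u,\sigma,\cc),&\text{in }Q,\\
\partial_t\sigma=D_\sigma\Delta\sigma+g(u,\sigma,\sg),&\text{in }Q,\\
\partial_{\mathbf n}u=\partial_{\mathbf n}\sigma=0,&\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0,\quad\sigma(0)=\sigma_0,&\text{in }\Omega,
\end{cases}
\end{equation}
where
\[
f=\rho(\sigma)u(\alpha-u)-\kappa\cc u\sigma,\qquad
g=\gamma(\beta-\sigma)-m(\sigma)u+(1-\sg)S_cu,\qquad
m(\sigma)=\frac{A_{ox}\sigma}{k_{ox}+\sigma}.
\]
The sensitivity $\chi$ is nonnegative and the other constants are positive. The control $\cc$ is the chemotherapy. The control $\sg$ is the antiangiogenic therapy, which cuts off the oxygen supply $S_cu$ induced by the tumor. As in \cite{FGV}, we minimize
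\begin{equation}\label{cost}
J(\cc,\sg)=\int_Q\Big[\frac{k_1}2u^2+\frac{k_2}2(\sigma-\sigma_Q)^2+k_3\cc+k_4\sg\Big]
+\int_\Omega\Big[\frac{l_1}2u^2+\frac{l_2}2(\sigma-\sigma_\Omega)^2\Big](x,T)\,dx
\end{equation}
over
\[
\mathcal U_{ad}=\Big\{[\cc,\sg]\in L^\infty(Q)^2:\ 0\le\cc,\sg\le1,\ \int_Q\cc\le c_{max}\Big\},\qquad c_{max}>0.
\]
Throughout the paper we assume the following.
\begin{itemize}
\item[(H)] The function $\rho\in C^2([0,\infty))$ has bounded derivative and positive infimum. The data $u_0\in L^2(\Omega)$ and $\sigma_0\in H^1(\Omega)$ are nonnegative, and $u_0\not\equiv0$. The weights $k_i\in L^\infty(Q)$ and $l_j\in L^\infty(\Omega)$ are nonnegative, $\sigma_Q\in L^2(Q)$ and $\sigma_\Omega\in L^2(\Omega)$.
\end{itemize}
Compared with \cite{FGV}, we only add that $u_0\not\equiv0$ and that $\rho$ is $C^2$ rather than $C^1$.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $Q_\tau=\Omega\times(\tau,T)$, and
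\[
W_2=L^2(H^1)\cap H^1((H^1)'),\qquad X_q=L^q(W^{2,q})\cap W^{1,q}(L^q).
\]
By \cite[Theorems 1.2, 1.3 and 2.1]{FGV}, each control has a unique nonnegative state $[u,\sigma]\in W_2\times X_2$. This state is bounded uniformly in the control and is Lipschitz continuous with respect to it in $L^4(Q)$, and $J$ attains its minimum. The adjoint state $[p_1,p_2]$ solves
\begin{equation}\label{adjoint}
\begin{cases}
-\partial_tp_1-D_u\Delta p_1-\chi\nabla\sigma\cdot\nabla p_1-f_up_1-g_up_2=k_1u,\\
-\partial_tp_2-D_\sigma\Delta p_2+\chi\nabla\cdot(u\nabla p_1)-f_\sigma p_1-g_\sigma p_2=k_2(\sigma-\sigma_Q),\\
\partial_{\mathbf n}p_1=\partial_{\mathbf n}p_2=0,\qquad p_1(T)=l_1u(T),\qquad p_2(T)=l_2(\sigma(T)-\sigma_\Omega),
\end{cases}
\end{equation}
and the \emph{switching function} of the antiangiogenic therapy is
\[
\phi=k_4-S_cup_2 .
\]

\begin{defi}
A control is \emph{locally optimal} if it minimizes $J$ in the intersection of $\mathcal U_{ad}$ with some $L^\infty(Q)^2$-neighborhood of it. A time $\tau$ is \emph{regular} if $0<\tau<T$. The time $\tau=0$ is also called regular if $u_0,\sigma_0\in C^2(\overline\Omega)$, $\min u_0>0$ and $\partial_{\mathbf n}u_0=\partial_{\mathbf n}\sigma_0=0$.
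\end{defi}

Global minimizers and $L^q$-local minimizers are locally optimal in this sense. Our main result is the following.

\begin{theo}[Absence of singular arcs]\label{T1}
Assume (H), $\chi>0$ and $k_4>0$ a.e. Let $[\cc^*,\sg^*]$ be locally optimal, with state $[u^*,\sigma^*]$. Then $\phi\ne0$ a.e. in $Q$, and
\begin{equation}\label{formula}
\sg^*=\mathbf 1_{\{S_cu^*p_2>k_4\}}\quad\text{a.e. in }Q.
\end{equation}
Moreover, there is $\theta>0$, depending only on $D_u$ and $D_\sigma$, with the following property. If $\operatorname{ess\,inf}k_4>0$ and $\tau$ is regular, then for some constant $C$,
\begin{equation}\label{structural}
\big|\{(x,t)\in Q_\tau:\ |\phi(x,t)|\le\varepsilon\}\big|\le C\varepsilon^\theta\qquad\forall\,\varepsilon>0.
\end{equation}
\end{theo}

Formula \eqref{formula} should be used in place of the projection formula for $\sg^*$ in \cite[Section 3.3]{FGV}, which does not follow from the variational inequality when the cost is linear in the dose. The next result says how much intermediate doses cost.

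\begin{theo}[Nearly optimal therapies]\label{T2}
Assume (H), $\chi>0$ and $\operatorname{ess\,inf}k_4>0$, and let $\tau$ be regular. There is $C>0$ such that
\[
\int_{Q_\tau}\sg(1-\sg)\le C\Big(J(\cc,\sg)-\min_{\mathcal U_{ad}}J\Big)^{\theta/2}\qquad\forall\,[\cc,\sg]\in\mathcal U_{ad}.
\]
\end{theo}

To see that oxytaxis is responsible for these facts, we consider a homogeneous tumor at carrying capacity. Let $\rho$ and all the weights be positive constants. Fix $\bar\sg\in(0,1)$, let $\bar\sigma$ be the unique positive zero of $g(\alpha,\cdot,\bar\sg)$, and take
\begin{equation}\label{homog}
u_0=\alpha,\qquad\sigma_0=\bar\sigma,\qquad
\sigma_Q=\bar\sigma-\frac{k_4(\gamma+\alpha m'(\bar\sigma))}{k_2S_c\alpha},\qquad
\sigma_\Omega=\bar\sigma-\frac{k_4}{l_2S_c\alpha}.
\end{equation}
The targets are positive when $k_4$ is small. The control $[0,\bar\sg]$ has the state $[\alpha,\bar\sigma]$, and its cost $\bar J$ does not depend on $\chi$.

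\begin{theo}[Formation of patterns]\label{T3}
In the setting \eqref{homog}, let $0\le\chi\le1$ and let $k_3$ be large enough, independently of $\chi$. Then every global minimizer has $\cc^*=0$, and the following holds.
\begin{enumerate}
\item If $\chi=0$, then $[0,\bar\sg]$ is the unique global minimizer. For every $\chi$, the constant $\bar\sg$ is the unique minimizer of $J(0,\cdot)$ among therapies depending only on time.
\item There are $\chi_0,C>0$ such that, for $0<\chi\le\chi_0$, every global minimizer satisfies
\begin{gather}
C^{-1}\chi^2\le\bar J-J(0,\sg^*)\le C\chi^2,\qquad C^{-1}\chi\le\|\sigma^*-\bar\sigma\|_{L^2(Q)}\le C\chi,\label{gain}\\
\int_Q|\partial_t\sg^*|\ge C^{-1}\chi^{-1},\qquad\int_Q|\nabla\sg^*|\ge C^{-1}\chi^{-1/2}.\label{TV}
\end{gather}
Moreover, $\sg^*\to\bar\sg$ weakly-$*$ in $L^\infty(Q)$ as $\chi\to0$.
\end{enumerate}
\end{theo}

The integrals in \eqref{TV} are total variations, possibly infinite. Since $\sg^*$ is bang-bang, the first is the number of switches at $x$ integrated over $\Omega$, and the second is the perimeter of the treated region integrated in time. In particular, the therapies depending only on time, which are those used in the simulations of \cite{FGV}, need not contain an optimum even when all the data are homogeneous.

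The closest earlier work concerns scalar bilinear problems. Mazari, Nadin and Privat \cite{MNP} proved the bang-bang property for an elliptic logistic equation by testing the second variation with oscillating perturbations, and they bounded the total variation of the optimizers from below for small diffusivity. Parabolic equations were treated by Mazari-Fouquer, in \cite{Ma1} for time-independent controls and in \cite{Ma2} for time-dependent ones. Ferreri, Mazari-Fouquer and Prunier \cite{FMP} studied the nondegeneracy and regularity of the resulting free boundaries. From this line of work we take the idea of using the second variation at small scales. The bang-bang results of \cite{MNP,Ma1,Ma2} need a cost that is monotone in the state, so that the maximum principle gives the adjoint state a sign and the second variation is definite at high frequencies. Here there is no comparison principle, the targets are arbitrary, and the leading part of the second variation is indefinite. To our knowledge, no bang-bang theorem of this kind was known for a chemotaxis system. Conditions like \eqref{structural} are usually imposed as hypotheses in the analysis of bang-bang problems \cite{CWW,DH}, often with $\theta=1$. We deduce \eqref{structural} from optimality, although our exponent is small and not explicit.

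The mechanism is the following. The drug is paid for by dose, but its effect $S_cu\sg$ is proportional to the number of cells that receive it. A short pulse lowers the oxygen and pushes cells aside, and a second pulse aimed at the place where they have gathered is more effective at the same price. At small scales this gain dominates the convex terms of $J$. It is described by a kernel $G$ whose Fourier transform satisfies
\[
\operatorname{Re}\widehat G(\xi,\omega)=\frac{|\xi|^2\,(D_uD_\sigma|\xi|^4-\omega^2)}{(\omega^2+D_u^2|\xi|^4)(\omega^2+D_\sigma^2|\xi|^4)} .
\]
This is negative only when $\omega^2>D_uD_\sigma|\xi|^4$, so the perturbations must vary in both space and time. The sign condition is akin to the frequency test of periodic control \cite{BFG}. To reach \eqref{structural} we need perturbations of one sign supported in an arbitrary set of small measure. We obtain them by a density increment argument, in the spirit of Roth's theorem.

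In Section 2 we expand the cost. In Section 3 we compute the response to a concentrated dose. Theorems \ref{T1} and \ref{T2} are proved in Section 4, and Theorem \ref{T3} in Section 5. The Appendix contains the regularity estimates.

\section{Expansion of the Cost Functional}

We use two standard tools. First, the Neumann heat kernel satisfies (see \cite{Mora})
\begin{equation}\label{kernel}
|\nabla_x^jN(x,y,t)|\le Ct^{-1-j/2}e^{-|x-y|^2/(Ct)},\qquad j=0,1,
\end{equation}
on bounded time intervals. Hence, for $1\le p\le q\le\infty$,
\begin{equation}\label{semigroup}
\|e^{t\Delta}v\|_q+t^{\frac12}\|\nabla e^{t\Delta}v\|_q\le Ct^{\frac1q-\frac1p}\|v\|_p,\qquad
\|e^{t\Delta}\nabla\cdot F\|_q\le Ct^{\frac1q-\frac1p-\frac12}\|F\|_p .
\end{equation}
Divergences are always understood in the weak no-flux sense. Second, we use the singular Gronwall lemma \cite[Lemma 7.1.1]{Henry}: if $y,a\ge0$ are integrable, $0<\varsigma<1$ and $y(t)\le a(t)+C\int_{t_0}^t(t-t')^{-\varsigma}y(t')\,dt'$, then $y(t)\le a(t)+C'\int_{t_0}^t(t-t')^{-\varsigma}a(t')\,dt'$.

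Fix a regular time $\tau$. Constants may depend on $\tau$ and on the data, but never on the controls. For $X=(x,t)$ we put $|X|_*=|x|+|t|^{1/2}$. The next two lemmas are proved in the Appendix.

\begin{lemm}\label{Lstate}
Every state belongs to $X_q$ on $(\tau,T)$ for all $q<\infty$, and it satisfies in $Q_\tau$
\[
C^{-1}\le u\le C,\qquad\sigma+|\nabla\sigma|\le C,\qquad|u(X)-u(Y)|\le C|X-Y|_* .
\]
The upper bounds are uniform for $\chi\in[0,1]$.
\end{lemm}

Consider on $Q_\tau$ the linearized system
\begin{equation}\label{lin}
\begin{cases}
\partial_tw-D_u\Delta w+\chi\nabla\cdot(w\nabla\sigma+u\nabla z)-f_uw-f_\sigma z=F_1,\\
\partial_tz-D_\sigma\Delta z-g_uw-g_\sigma z=F_2,
\end{cases}
\end{equation}
with no-flux conditions and $w(\tau)=z(\tau)=0$. Its coefficients are bounded, so it defines a bounded map $[F_1,F_2]\mapsto[w,z]$ from $L^2((H^1)')\times L^2(L^2)$ to $W_2\times X_2$ (see also \cite[Theorem A.2]{FGV}). By the Riesz theorem, there is a unique pair $[p_1,p_2]\in L^2(H^1)\times L^2(L^2)$ such that
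\begin{equation}\label{duality}
\int_{Q_\tau}\big[k_1uw+k_2(\sigma-\sigma_Q)z\big]+\int_\Omega\big[l_1uw+l_2(\sigma-\sigma_\Omega)z\big](T)
=\int_\tau^T\langle F_1,p_1\rangle+\int_{Q_\tau}F_2p_2
\end{equation}
for all $[F_1,F_2]$. This is the weak--very weak solution of \eqref{adjoint} used in \cite{FGV}. The definitions for different values of $\tau$ agree.

\begin{lemm}\label{Ladj}
For a.e. $t\in(\tau,T)$,
\[
\|p_1(t)\|_{W^{1,4}}+\|p_2(t)\|_2\le C(T-t)^{-1/2},\qquad\|p_1(t)\|_\infty\le C.
\]
The constant does not depend on $k_3$ or $k_4$, and it is uniform for $\chi\in[0,1]$.
\end{lemm}

Fix $[\cc,\sg]\in\mathcal U_{ad}$. We call $h$ \emph{feasible} if $h=0$ for $t<\tau$ and $0\le\sg+h\le1$. Let $[u+w,\sigma+z]$ be the state of $[\cc,\sg+h]$. Then $w=z=0$ for $t\le\tau$, and
\begin{equation}\label{diff}
\begin{cases}
\partial_tw-D_u\Delta w=-\chi\nabla\cdot\big(w\nabla(\sigma+z)+u\nabla z\big)+a_1w+a_2z,\\
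\partial_tz-D_\sigma\Delta z=-S_cuh+a_3w+a_4z.
\end{cases}
\end{equation}
By Lemma \ref{Lstate}, the functions $a_i$ and $\nabla(\sigma+z)$ are uniformly bounded in $Q_\tau$.

\begin{lemm}\label{Lexp}
For every feasible $h$,
\[
\Big|J(\cc,\sg+h)-J(\cc,\sg)-\int_{Q_\tau}\phi h+S_c\int_{Q_\tau}p_2hw\Big|\le C\mathcal E,
\]
where
\[
\mathcal E=\|w(T)\|_2^2+\|z(T)\|_2^2+\int_\tau^T(T-t)^{-1/2}\big(\|w\|_4^2+\|z\|_4^2+\|w\|_4\|\nabla z\|_2\big)\,dt .
\]
\end{lemm}

\begin{proof}
By Taylor's formula, $[w,z]$ solves \eqref{lin} with
\[
F_1=-\chi\nabla\cdot(w\nabla z)+O(w^2+z^2),\qquad F_2=-S_cuh-S_chw+O(w^2+z^2).
\]
The increment of $J$ is the sum of the left side of \eqref{duality}, the term $\int k_4h$, and quadratic terms bounded by $C\mathcal E$. On the right side of \eqref{duality} we use Lemma \ref{Ladj} together with
\[
\int_\Omega|w\nabla z\cdot\nabla p_1|\le\|w\|_4\|\nabla z\|_2\|\nabla p_1\|_4,\qquad
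\int_\Omega|p_i|(w^2+z^2)\le\|p_i\|_2\big(\|w\|_4^2+\|z\|_4^2\big).\qedhere
\]
\end{proof}

\section{The Response to a Concentrated Dose}

\subsection{The Interaction Kernel}

Let $\Gamma_a(x,t)=(4\pi at)^{-1}e^{-|x|^2/(4at)}\mathbf 1_{\{t>0\}}$, and let $*$ denote convolution in $\R^2\times\R$. We define
\[
G=-\sum_{j=1}^2\partial_j\Gamma_{D_u}*\partial_j\Gamma_{D_\sigma},\qquad\mathcal B(h)=\int_{\R^3}h\,(G*h).
\]
Thus $G=0$ for $t\le0$, and
\begin{equation}\label{G}
G(x,t)=-\int_0^t\Delta\Gamma_1\big(x,D_ut'+D_\sigma(t-t')\big)\,dt'\qquad\text{for }t>0.
\end{equation}
It follows that $|G|\le Ct^{-1}e^{-|x|^2/(Ct)}$ for $t>0$. Hence $G$ is continuous outside the origin and $|G(X)|\le C|X|_*^{-2}$. Also $G(rx,r^2t)=r^{-2}G(x,t)$, so that
\begin{equation}\label{scaling}
h(x,t)=H\Big(\frac{x-x_0}r,\frac{t-t_0}{r^2}\Big)\quad\Longrightarrow\quad\mathcal B(h)=r^6\mathcal B(H).
\end{equation}

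The form $\mathcal B$ takes negative values even on nonnegative functions. This is what will allow us to perturb a control that lies on a constraint.

\begin{lemm}\label{Ltwo}
There is $H\in C_c((0,1)^3)$ with $0\le H\le1$ and $\mathcal B(H)<0$.
\end{lemm}

\begin{proof}
By \eqref{G}, $G(\cdot,1)$ has integral zero and is positive at the origin. So it is negative at some point $x_*$. Choose $0\le\psi\in C_c^\infty(\R^2)$, supported so close to the origin that
\[
I=\iint\psi(x-x_*)\,G(x-y,1)\,\psi(y)\,dx\,dy<0.
\]
Let $0\le\delta_n\in C_c((0,1/n))$ have integral one, and consider the two pulses
\[
H_n(x,t)=\psi(x)\delta_n(t)+\psi(x-x_*)\delta_n(t-1).
\]
By \eqref{G}, $|\int G(x-y,t)\psi(y)\,dy|\le t\|\Delta\psi\|_\infty$. Thus the interaction of each pulse with itself is $O(1/n)$. The action of the second pulse on the first is zero, and that of the first on the second tends to $I$. Therefore $\mathcal B(H_n)<0$ for large $n$. It remains to rescale by \eqref{scaling} and to multiply by a small constant.
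\end{proof}

A \emph{box} of size $r$ is a set $P=(x_0,t_0)+[0,r)^2\times[0,r^2)$. It has measure $r^4$ and splits into sixteen boxes of size $r/2$. Repeated splitting gives its \emph{dyadic sub-boxes}, among which we count $P$ itself. We say that $h$ is \emph{$\eta$-spread in $P$} if $h=0$ outside $P$ and
\[
\frac1{|P'|}\int_{P'}|h|\le\eta\,(r/r')^{1/2}
\]
for every dyadic sub-box $P'$, where $r'$ is the size of $P'$. In that case the integral of $|h|$ over $\{|X-Y|_*\le\delta\}$ is at most $C\eta r^{1/2}\delta^{7/2}$, for all $X$ and $\delta$. Summing over dyadic annuli we get, for $j=2,3$,
\begin{equation}\label{riesz}
\int_{|X-Y|_*\le\delta}\frac{|h(Y)|\,dY}{|X-Y|_*^j}\le C\eta r^{1/2}\delta^{7/2-j},\qquad
\int_{\R^3}\frac{|h(Y)|\,dY}{|X-Y|_*^j}\le C\eta r^{4-j}.
\end{equation}

\begin{lemm}\label{Lrobust}
There are $\nu\in(0,1/3]$ and $b>0$, depending only on $D_u$ and $D_\sigma$, with the following property. Let $\mu\ge0$ be a function on $[0,1)^3$ with $\int\mu=1$, whose average on each dyadic sub-box of size $r'$ is at most $(r')^{-\nu}$. Then $\mathcal B(H\mu)\le-b$.
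\end{lemm}

\begin{proof}
Take $b=|\mathcal B(H)|/2$, and suppose that there are counterexamples $\mu_n$ with exponents $\nu_n\to0$. For every dyadic sub-box, $\limsup_n\int_{P'}\mu_n\le|P'|$. Since the total mass is one, $\int_{P'}\mu_n\to|P'|$. So $\mu_n$ converges weakly, as a measure, to the Lebesgue measure on the unit box.

Split $G$ into a continuous kernel and a kernel supported in $\{|X|_*\le\delta\}$ and bounded by $|G|$. We can pass to the limit in the first part. By \eqref{riesz}, the second contributes $O(\delta^{3/2})$, uniformly in $n$. Hence $\mathcal B(H\mu_n)\to\mathcal B(H)=-2b$, a contradiction.
\end{proof}

\subsection{The Response of the State}

We call a box $P\subset\Omega\times[\tau,T)$ of size $r$ \emph{interior} if $r\le1/16$ and
\[
\operatorname{dist}(x,\partial\Omega)\ge r^{1/3},\qquad T-t\ge r^{1/3}\qquad\forall\,(x,t)\in P.
\]
Dyadic sub-boxes of an interior box are interior.

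\begin{prop}\label{Presp}
Let $P$ be an interior box of size $r$ with corner $(x_0,t_0)$, and let $U=u(x_0,t_0)$. If $h$ is feasible and $\eta$-spread in $P$, then
\[
\mathcal E\le C\eta^2r^{6+1/8},\qquad\big|w+\chi S_cU^2\,G*h\big|\le C\eta r^{5/2}\quad\text{in }P.
\]
\end{prop}

\begin{proof}
The functions $w$ and $z$ vanish for $t\le t_0$. For $t\ge t_0$, put $R(t)=(r^2+t-t_0)^{1/2}$. Treating the cases $t-t_0\le r^2$ and $t-t_0\ge r^2$ separately, we find
\begin{equation}\label{beta}
\int_{t_0}^t(t-t')^{-1/2}R(t')^{-7/4}\,dt'\le CR(t)^{-3/4}.
\end{equation}

\step{1}{For $q\in\{2,4,\infty\}$ and $t_0\le t\le T$,}
\begin{equation}\label{decay}
\|w(t)\|_q+\|z(t)\|_q+R\|\nabla z(t)\|_q\le C\eta r^{2+2/q}(r/R)^{3/4}.
\end{equation}
Let $z^0$ solve $\partial_tz^0-D_\sigma\Delta z^0=-S_cuh$ with Neumann conditions and $z^0(t_0)=0$. We apply \eqref{kernel}, using \eqref{riesz} near $P$ and $\int|h|\le\eta r^4$ away from $P$. This gives
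\[
|\nabla^jz^0(x,t)|\le C\eta r^4\big(R(t)+|x-x_0|\big)^{-2-j},\qquad j=0,1.
\]
Set $B=\eta r^{2+2/q+3/4}$. Since $2-2/q\ge3/4$, it follows that $\|\nabla^jz^0\|_q\le CBR^{-3/4-j}$.

Let $y=\|w\|_q+\|z-z^0\|_{W^{1,q}}$. Duhamel's formula for \eqref{diff} and the estimates \eqref{semigroup} with $p=q$ yield
\[
y(t)\le C\int_{t_0}^t(t-t')^{-1/2}\big(y(t')+BR(t')^{-7/4}\big)\,dt'.
\]
By \eqref{beta} and the Gronwall lemma, $y\le CBR^{-3/4}$. As $R$ is bounded, \eqref{decay} follows.

\step{2}{Estimate of $\mathcal E$.}

By \eqref{decay} and $r\le R\le C$,
\[
\|w\|_4^2+\|z\|_4^2+\|w\|_4\|\nabla z\|_2\le C\eta^2\big(r^{13/2}R^{-3/2}+r^7R^{-5/2}\big)\le C\eta^2r^{25/4}R^{-7/4}.
\]
Since $P$ is interior, $R(T)\ge r^{1/6}$. By \eqref{beta}, the integral in $\mathcal E$ is then at most $C\eta^2r^{25/4-1/8}$. The terms at time $T$ are at most $C\eta^2r^6(r/R(T))^{3/2}\le C\eta^2r^{6+5/4}$.

\step{3}{Freezing of the coefficients.}

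Take $\zeta\in C_c^\infty(B(x_0,r^{1/2}))$ equal to one on $B(x_0,r^{1/2}/2)$, with $|\nabla^j\zeta|\le Cr^{-j/2}$ for $j\le2$. Its support lies in $\Omega$, and $\zeta=1$ on $P$. We work in the strip $\R^2\times(t_0,t_0+r^2)$. There, on the support of $\zeta$,
\[
|w|+|z|\le C\eta r^2,\qquad|\nabla z|\le C\eta r,\qquad|u-U|\le Cr^{1/2},
\]
and $|u-U|\le Cr$ in $P$. From the second equation of \eqref{diff},
\[
(\partial_t-D_\sigma\Delta)(\zeta z)=-S_cUh+E_0,\qquad|E_0|\le Cr|h|+C\eta r^{1/2}.
\]
We have $|\nabla\Gamma_a(X)|\le C|X|_*^{-3}$, and the integral of $|\nabla\Gamma_a|$ over $\R^2\times(0,r^2)$ is $Cr$. Using \eqref{riesz} we obtain
\begin{equation}\label{gradz}
\nabla(\zeta z)=-S_cU\,\nabla\Gamma_{D_\sigma}*h+O(\eta r^{3/2}).
\end{equation}
Now let $V=w\nabla(\sigma+z)+u\nabla z$. The first equation of \eqref{diff} gives
\[
(\partial_t-D_u\Delta)(\zeta w)=-\nabla\cdot(\chi\zeta V+2D_uw\nabla\zeta)+\chi V\cdot\nabla\zeta+D_uw\Delta\zeta+\zeta(a_1w+a_2z).
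\]
Here $\zeta V=U\nabla(\zeta z)+O(\eta r^{3/2})$ and $w\nabla\zeta=O(\eta r^{3/2})$, while the last three terms are $O(\eta r^{1/2})$. By \eqref{gradz},
\[
(\partial_t-D_u\Delta)(\zeta w)=\nabla\cdot\big(\chi S_cU^2\,\nabla\Gamma_{D_\sigma}*h+E_1\big)+E_2,\qquad|E_1|\le C\eta r^{3/2},\quad|E_2|\le C\eta r^{1/2}.
\]
Convolution with $\Gamma_{D_u}$ gives $\zeta w=-\chi S_cU^2\,G*h+O(\eta r^{5/2})$ in the strip.
\end{proof}

\section{The Bang-Bang Property. Proof of Theorems \ref{T1} and \ref{T2}.}

Both theorems follow from the next proposition, in which only $\sg$ is varied. We set $\theta=\nu/4$, with $\nu$ as in Lemma \ref{Lrobust}.

\begin{prop}\label{Pmain}
Let $\chi>0$, $k_0>0$ and $0<a\le1/2$, and let $\tau$ be regular. Suppose that $[\cc,\sg]\in\mathcal U_{ad}$ and $\lambda\ge0$ satisfy
\begin{equation}\label{almost}
J(\cc,\sg+h)\ge J(\cc,\sg)-\lambda\int_Q|h|\qquad\text{for all feasible $h$ with }|h|\le a.
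\end{equation}
Then, a.e. in $Q_\tau$, we have $\sg=0$ where $\phi>\lambda$ and $\sg=1$ where $\phi<-\lambda$. Moreover,
\[
\big|\{X\in Q_\tau:\ k_4\ge k_0,\ |\phi|\le\varepsilon\}\big|\le C\varepsilon^\theta\qquad\text{for all $\varepsilon>0$ with }\varepsilon\ge\lambda,
\]
where $C$ does not depend on $\cc$, $\sg$ or $\lambda$.
\end{prop}

\begin{proof}
\step{1}{The first-order condition.}

By \eqref{diff}, \eqref{semigroup} and the Gronwall lemma, $|w|+|z|+|\nabla z|\le C\|h\|_{L^\infty(Q)}$. We apply Lemma \ref{Lexp} and \eqref{almost} to small multiples of a feasible $h$, and find $\int(\phi h+\lambda|h|)\ge0$. The choices $h=-\sg\mathbf 1_{Q_\tau\cap\{\phi>\lambda\}}$ and $h=(1-\sg)\mathbf 1_{Q_\tau\cap\{\phi<-\lambda\}}$ give the first assertion.

\step{2}{Choice of a box.}

It suffices to consider small $\varepsilon$. Let $\delta\in(0,1)$ be a constant to be fixed in Step 3, and cover $[k_0,\|k_4\|_{L^\infty}]$ by finitely many intervals $[k,k+\delta]$ with $k\ge k_0$. For each of them we must estimate the measure of
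\[
A=\{X\in Q_\tau:\ k\le k_4\le k+\delta,\ |\phi|\le\varepsilon,\ \sg\le1/2\},
\]
and of the same set with $\sg>1/2$. The second set is handled by changing the sign of $h$ below, so we only treat $A$.

Tile $\R^2\times[\tau,\infty)$ with boxes of size $r_0=\varepsilon^{1/4}$. The interior ones cover $Q_\tau$ except for a set of measure at most $Cr_0^{1/3}$. Let $P_0$ be one of them, with $\eta_0=|A\cap P_0|/|P_0|>0$. Among its dyadic sub-boxes choose $P$, of size $r$, that maximizes
\[
r^\nu\,\frac{|A\cap P|}{|P|}.
\]
The maximum is attained because this quantity is at most $r^\nu$. Put $\eta=|A\cap P|/|P|$. By maximality, $\eta r^\nu\ge\eta_0r_0^\nu$, and the function $\eta^{-1}\mathbf 1_{A\cap P}$, rescaled to the unit box, satisfies the hypotheses of Lemma \ref{Lrobust}.

\step{3}{The perturbation.}

Let $(x_0,t_0)$ be the corner of $P$, let $U=u(x_0,t_0)$, and define
\[
h(x,t)=a\,H\Big(\frac{x-x_0}r,\frac{t-t_0}{r^2}\Big)\mathbf 1_{A\cap P}(x,t).
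\]
This function is feasible, bounded by $a$, and $a\eta$-spread in $P$. By Lemma \ref{Lrobust}, \eqref{scaling} and \eqref{riesz},
\[
\mathcal B(h)\le-ba^2\eta^2r^6,\qquad\int|h|\le a\eta r^4,\qquad|G*h|\le Ca\eta r^2.
\]
The sign of $p_2$ is not known in general, but on $A$ we have $S_cup_2=k_4-\phi$. By Lemma \ref{Lstate}, this implies $|S_cUp_2-k|\le C(\delta+\varepsilon+r)$ on $A\cap P$. Proposition \ref{Presp} now gives
\[
-S_c\int p_2hw\le\chi S_cUk\,\mathcal B(h)+C(\delta+\varepsilon+r^{1/2})a^2\eta^2r^6 .
\]
We combine this with Lemma \ref{Lexp}, the bound for $\mathcal E$ and \eqref{almost}. Since $|\phi|\le\varepsilon$ on $A$ and $\lambda\le\varepsilon$, we get
\[
\big[\chi S_cUk_0b-C(\delta+\varepsilon+r^{1/8})\big]a^2\eta^2r^6\le2\varepsilon a\eta r^4,
\]
with $C$ independent of $\delta$. Recall that $U$ is bounded below and that $r\le\varepsilon^{1/4}$. So we can fix $\delta$ such that the bracket is bounded below by a positive constant for all small $\varepsilon$. We conclude that $\eta r^2\le C\varepsilon$.

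\step{4}{Conclusion.}

Since $\eta\le1$,
\[
\eta_0r_0^\nu\le\eta r^\nu\le(\eta r^2)^{\nu/2}\le C\varepsilon^{\nu/2},
\]
that is, $\eta_0\le C\varepsilon^{\nu/4}$. Summing over the boxes $P_0$ gives $|A|\le C\varepsilon^{\nu/4}+C\varepsilon^{1/12}$. This is the claim, because $\nu\le1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
A locally optimal control satisfies \eqref{almost} with $\lambda=0$ and some $a>0$. Letting $\varepsilon\to0$ in Proposition \ref{Pmain}, we see that $Q_\tau\cap\{k_4\ge k_0\}\cap\{\phi=0\}$ is a null set for all $\tau,k_0>0$. Hence $\phi\ne0$ a.e., and \eqref{formula} follows from the first assertion of the proposition. The choice $k_0=\operatorname{ess\,inf}k_4$ gives \eqref{structural}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\lambda^2=J(\cc,\sg)-\min J$. By Theorem \ref{T1} and the boundedness of the left side, we may assume $0<\lambda\le1$. The functional $J(\cc,\cdot)$ is continuous on the closed subset $\{0\le\sg\le1\}$ of $L^1(Q)$. Ekeland's principle \cite{Ek} provides $\tilde\sg$ in this set such that $\|\tilde\sg-\sg\|_{L^1(Q)}\le\lambda$ and $[\cc,\tilde\sg]$ satisfies \eqref{almost} with $a=1/2$. By Proposition \ref{Pmain}, $\tilde\sg\in\{0,1\}$ in $Q_\tau$ outside a set of measure at most $C\lambda^\theta$. Therefore $\int_{Q_\tau}\sg(1-\sg)\le\lambda+C\lambda^\theta\le C\lambda^\theta$.
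\end{proof}

\begin{remark}
In Theorem \ref{T1}, suppose that $k_4$ is Lipschitz with positive infimum and that $\sigma_Q$ is bounded. Away from $t=0$ and $t=T$, Lemma \ref{Ladj}, \eqref{semigroup} and parabolic $L^q$ regularity give successively $p_2\in L^\infty$, $p_1\in X_q$ and $p_2\in X_q$ for all finite $q$. So $\phi$ is locally H\"older continuous with any exponent $\varsigma<1$, and the treated region $\{\phi<0\}$ is open. By \eqref{structural}, the $\delta$-neighborhood of a compact part of $\{\phi=0\}$ has measure $O(\delta^{\varsigma\theta})$. The switching set therefore has Hausdorff dimension at most $3-\theta$.
\end{remark}

\section{Formation of Patterns. Proof of Theorem \ref{T3}.}

\begin{proof}
Here $\tau=0$ is regular. We write $\|\cdot\|$ for the norm of $L^2(Q)$, and $C,c_0$ for positive constants independent of $\chi\in[0,1]$.

The variational inequality of \cite[Theorem 1.4]{FGV}, tested with $[0,\sg^*]$, gives
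\[
\int_Q(k_3-\kappa u^*\sigma^*p_1)\,\cc^*\le0.
\]
By Lemmas \ref{Lstate} and \ref{Ladj}, $u^*\sigma^*p_1$ is bounded independently of $k_3$ and $\chi$. So $\cc^*=0$ when $k_3$ is large.

From now on $\cc=0$, and we put $h=\sg-\bar\sg$, $w=u-\alpha$ and $z=\sigma-\bar\sigma$. These functions satisfy $w(0)=z(0)=0$ and
\begin{align}
\partial_tw-D_u\Delta w+\rho uw&=-\chi\nabla\cdot(u\nabla z),\label{w}\\
\partial_tz-D_\sigma\Delta z&=-S_cuh-\gamma z-\alpha\big(m(\sigma)-m(\bar\sigma)\big)+\big((1-\bar\sg)S_c-m(\sigma)\big)w.\label{z}
\end{align}
Let $K_a$ be the solution operator of $\partial_t-a\Delta$ with Neumann conditions and zero initial value. Expansion in eigenfunctions gives
\begin{equation}\label{K}
\|K_a\Delta z\|\le C\|z\|,\qquad\|\partial_tK_aF\|+\|\Delta K_aF\|\le C\|F\|.
\end{equation}

\step{1}{A global expansion of the cost.}

The function $v=w+\chi\alpha K_{D_u}\Delta z$ solves $\partial_tv-D_u\Delta v=-\rho uw-\chi\nabla\cdot(w\nabla z)$. Since $u$ and $\nabla z$ are bounded, the energy estimate gives
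\[
\|v(t)\|_2^2\le C\int_0^t\|w\|_2^2\le C\chi^2\|z\|^2+C\int_0^t\|v\|_2^2 .
\]
Also, $\frac d{dt}\int_\Omega w+\rho\alpha\int_\Omega w=-\rho\int_\Omega w^2$. Therefore
\begin{equation}\label{wz}
\|w\|\le C\chi\|z\|,\qquad\Big|\int_\Omega w(t)\Big|\le\rho\|w\|^2 .
\end{equation}
We integrate \eqref{z} over $Q$, writing $uh=\alpha h+wh$, and use the result to eliminate $k_4\int h$ from the cost. By the choice of the targets in \eqref{homog}, the terms linear in $z$ cancel. With \eqref{wz} we obtain
\begin{equation}\label{global}
J(0,\sg)-\bar J=-\frac{k_4}\alpha\int_Qhw+\int_Q\Psi(z)+\frac{l_1}2\|w(T)\|_2^2+\frac{l_2}2\|z(T)\|_2^2+O(\chi\|z\|^2),
\end{equation}
where
\[
\Psi(z)=\frac{k_2}2z^2+\frac{k_4}{S_c}\big(m(\bar\sigma)+m'(\bar\sigma)z-m(\bar\sigma+z)\big).
\]
The error term vanishes when $w=0$. Since $m$ is concave, $\frac{k_2}2z^2\le\Psi(z)\le Cz^2$.

If $\chi=0$, or if $\sg$ depends only on time, then $w=0$ by uniqueness. In both cases $J(0,\sg)-\bar J\ge\frac{k_2}2\|z\|^2$, and $z=0$ forces $h=0$ by \eqref{z}. This proves the first part of the theorem.

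\step{2}{A travelling wave gains $c_0\chi^2$.}

Fix $\omega$ with $\omega^2>D_uD_\sigma$, and a nonzero real function $\zeta\in C_c^\infty(Q)$. For small $\ell>0$ we prescribe
\[
z=\ell^2\zeta\cos\Theta,\qquad\Theta=\frac{x_1}\ell-\frac{\omega t}{\ell^2}.
\]
Let $w$ solve \eqref{w} with this $z$ and $u=\alpha+w$. Comparison with constants gives $|w|\le\chi\|\Delta z\|_{L^\infty(Q)}/\rho\le C\chi$. For small $\chi$ we can then define $h$ by \eqref{z}. If $\|\zeta\|_{L^\infty}$ is fixed small enough, we have $|h|\le\min\{\bar\sg,1-\bar\sg\}$ for all small $\ell$ and $\chi$. So $[0,\bar\sg+h]$ is admissible, and its state is $[\alpha+w,\bar\sigma+z]$. By \eqref{wz}, $\|w\|\le C\chi\ell^2$.

Define
\[
h_0=-\frac\zeta{S_c\alpha}\operatorname{Re}\big((D_\sigma-i\omega)e^{i\Theta}\big),\qquad
W=\chi\alpha\ell^2\zeta\operatorname{Re}\frac{e^{i\Theta}}{D_u-i\omega}.
\]
Then $\|h-h_0\|\le C\ell$. Since $e^{i\Theta}=-i\ell\,\partial_1e^{i\Theta}$, the product of $e^{i\Theta}$ with a fixed function in $C_c^\infty(Q)$ is $O(\ell)$ in $L^2((H^1)')$. This applies to $h_0$. It also applies to the main term of
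\[
(\partial_t-D_u\Delta)W+\chi\alpha\Delta z=\chi\ell\,\partial_1\zeta\operatorname{Re}(\Lambda e^{i\Theta})+O(\chi\ell^2),
\]
where $\Lambda$ is a complex constant. By \eqref{w}, $(\partial_t-D_u\Delta)(w-W)$ is thus $O(\chi\ell^2)$ in $L^2((H^1)')$. Hence $\|w-W\|_{W_2}\le C\chi\ell^2$, and in particular $\|w(T)\|_2\le C\chi\ell^2$. It follows that
\[
\int_Qhw=\int_Qh_0W+O(\chi\ell^3)=\frac{\chi\ell^2}{2S_c}\,\frac{\omega^2-D_uD_\sigma}{\omega^2+D_u^2}\int_Q\zeta^2+O(\chi\ell^3).
\]
By \eqref{global}, $J(0,\bar\sg+h)-\bar J\le C\ell^4-c_0\chi\ell^2$ for small $\ell$. Taking for $\ell^2$ a small multiple of $\chi$, we get
\begin{equation}\label{upper}
\min J\le\bar J-c_0\chi^2 .
\end{equation}

\step{3}{The size of an optimal perturbation.}

Let now $\sg=\sg^*$ be a global minimizer, with $\chi$ small. By \eqref{global} and \eqref{wz},
\[
\frac{k_2}4\|z\|^2+\frac{l_2}2\|z(T)\|_2^2+(\bar J-\min J)\le\frac{k_4}\alpha\int_Qhw\le C\chi\|z\| .
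\]
Together with \eqref{upper}, this proves \eqref{gain}, and also
\[
\|z(T)\|_2\le C\chi,\qquad\|w\|\le C\chi^2,\qquad\int_Qhw\ge c_0\chi^2 .
\]
Equation \eqref{z} becomes
\begin{equation}\label{zE}
\partial_tz-D_\sigma\Delta z=-S_c\alpha h+E,\qquad\|E\|\le C\chi .
\end{equation}
Thus $h\to0$ as $\chi\to0$ in the sense of distributions. Being bounded, it also converges weakly-$*$ in $L^\infty(Q)$.

\step{4}{Both $\|\partial_tz\|$ and $\|\Delta z\|$ are at least $c_0$.}

By \eqref{K} and \eqref{zE}, $\|\Delta z\|\le C$. Hence $\|\nabla z\|^2\le\|z\|\|\Delta z\|\le C\chi$, and the energy estimate for \eqref{w} gives $\|w(T)\|_2\le C\chi\|\nabla z\|\le C\chi^{3/2}$. Set
\[
I_1=-\int_Qw\,\partial_tz,\qquad I_2=\int_Qw\,\Delta z,\qquad I_3=\chi\int_Qu|\nabla z|^2\ge0.
\]
Testing \eqref{zE} by $w$ and \eqref{w} by $z$, we find
\[
I_1+D_\sigma I_2=S_c\alpha\int_Qhw+O(\chi^3),\qquad I_1=D_uI_2+I_3+O(\chi^{5/2}).
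\]
Eliminating $I_2$ and using $I_3\ge0$, we obtain $I_1\ge c_0\chi^2$ for small $\chi$. Then also $D_uI_2+I_3\ge c_0\chi^2$, after reducing $c_0$. On the other hand,
\[
I_1\le C\chi^2\|\partial_tz\|,\qquad D_uI_2+I_3\le C\chi^2\|\Delta z\|.
\]
The claim follows.

\step{5}{The total variations.}

Extend $h$, $z$ and $E$ by zero for $t<0$. For $0<\delta<1$ we consider two pairs of operators:
\[
L=\partial_t,\quad MF(t)=\frac1\delta\int_0^\delta F(t-t')\,dt',\qquad\text{or}\qquad L=\Delta,\quad M=e^{\delta\Delta}.
\]
In both cases $M$ is a contraction of $L^2(Q)$ that commutes with $K_{D_\sigma}$, and $\|LMz\|\le2\|z\|/\delta$. By Step 4, \eqref{K} and \eqref{zE},
\[
c_0\le\|L(z-Mz)\|+\|LMz\|\le C\|h-Mh\|+C\chi+C\chi/\delta .
\]
We take for $\delta$ a large fixed multiple of $\chi$. Then $\|h-Mh\|\ge c_0$ for small $\chi$, with a new $c_0$. Since $|h-Mh|\le1$, also $\|h-Mh\|_{L^1(Q)}\ge c_0^2$.

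In the first case this $L^1$ norm is at most $\delta\big(|\Omega|+\int_Q|\partial_t\sg^*|\big)$. In the second it is at most $C\delta^{1/2}\int_Q|\nabla\sg^*|$, by \eqref{semigroup} with $p=q=1$ applied to $\partial_\delta e^{\delta\Delta}h=e^{\delta\Delta}\nabla\cdot\nabla h$. This proves \eqref{TV}.
\end{proof}

We do not claim upper bounds for the total variations in \eqref{TV}, nor that the optimal pattern is itself a travelling wave.

\begin{remark}
The hypothesis $\chi>0$ in Theorem \ref{T1} is necessary by Theorem \ref{T3}. The hypothesis $k_4>0$ cannot be dropped either. If $k_4=0$ in \eqref{homog}, then \eqref{global} shows that $[0,\bar\sg]$ is the unique global minimizer for all small $\chi$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{T1} uses only optimality in $\sg$ for fixed $\cc$. The corresponding statement for the chemotherapy is false. Fix $\sg=0$, and take $\rho$ constant, $S_c=m(\beta)$ and $\sigma_0=\beta$, so that $\sigma\equiv\beta$ for every $\cc$ and $\chi$. Let $u_0=\bar u<\alpha$ be a constant so close to $\alpha$ that $\bar\cc=\rho(\alpha-\bar u)/(\kappa\beta)<\min\{1,c_{max}/|Q|\}$. Choose positive constant weights with $\kappa\beta k_1\bar u=k_3\rho$ and $\kappa\beta l_1\bar u^2=k_3$. Dividing the first equation of \eqref{state} by $u$ and integrating, we get
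\[
J(\cc,0)=\mathrm{const}+\int_Q\Big[\frac{k_1}2(u-\bar u)^2+\frac{k_3D_u}{\kappa\beta}|\nabla\log u|^2\Big]+l_1\int_\Omega\Big[\frac{u^2}2-\bar u^2\log u\Big](T).
\]
The unique minimizer of $J(\cdot,0)$ is therefore the intermediate dose $\bar\cc$.
\end{remark}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{Lstate}]
The a priori estimates in \cite[Section 2]{FGV} bound $u$ in $L^\infty(L^2)$ and $\sigma$ in $L^\infty(H^1)$, uniformly in the controls and for $\chi$ in bounded sets. Each of the following bounds holds on $(\tau',T)$ for every $\tau'>0$. It holds on $(0,T)$ if the time $0$ is regular.

Since $g$ is bounded in $L^\infty(L^2)$, \eqref{semigroup} bounds $\sigma$ in $L^\infty(W^{1,q})$ for all $q<\infty$. Hence $\sigma$ is bounded, $f\le C$, and $u\nabla\sigma$ is bounded in $L^\infty(L^p)$ for $p<2$. As $u\ge0$, Duhamel's formula and \eqref{semigroup} bound $u$ in $L^\infty(L^q)$ for all $q<\infty$. A second application bounds $u$ in $L^\infty$.

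Parabolic $L^q$ regularity \cite[Chapter VII]{Lie} now bounds $\sigma$ in $X_q$ for all finite $q$, so $\nabla\sigma$ is bounded. Applied to
\[
\partial_tu-D_u\Delta u+\chi\nabla\sigma\cdot\nabla u=f-\chi u\Delta\sigma,
\]
it bounds $u$ in $X_q$ as well. The embedding of $X_q$ for $q>4$ gives the modulus of continuity.

For positive times, $u$ solves a linear equation in divergence form with bounded coefficients and no-flux conditions. Moreover $u(t)\not\equiv0$ for small $t$, since $u\in C([0,T];L^2)$. By the Harnack inequality up to the boundary \cite[Chapter VI]{Lie}, $u>0$ in $\overline\Omega\times(0,T]$. Finally, weak-$*$ convergence of the controls implies convergence of the states \cite[Section 3.1]{FGV}, and by the bounds above this convergence is uniform in $\overline{Q_\tau}$. The densities $u$ thus form a compact set of positive functions in $C(\overline{Q_\tau})$, which gives the uniform lower bound.
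\end{proof}

\begin{proof}[Proof of Lemma \ref{Ladj}]
In \eqref{duality}, take for $w$ or $z$ a Neumann eigenfunction multiplied by a function of time. This shows that $p_1$ and $p_2$ satisfy the backward Duhamel formulas for \eqref{adjoint}. The coefficients, $k_1u$ and $p_1(T)$ are bounded. The function $p_2(T)$ is bounded in $L^2(\Omega)$, and $k_2(\sigma-\sigma_Q)$ is bounded in $L^1(L^2)$. Set $y_0=1+\|p_1\|_{H^1}+\|p_2\|_2$, which is integrable. By \eqref{semigroup},
\begin{align*}
\|p_1(t)\|_{W^{1,4}}&\le C(T-t)^{-1/2}+C\int_t^T(t'-t)^{-3/4}y_0(t')\,dt',\\
\|p_1(t)\|_\infty+\|p_2(t)\|_2&\le C+C\int_t^T(t'-t)^{-1/2}y_0(t')\,dt'.
\end{align*}
Hence $y=1+\|p_1\|_{W^{1,4}}+\|p_2\|_2$ is integrable. Since $y_0\le Cy$, the Gronwall lemma gives $y\le C(T-t)^{-1/2}$. The second inequality then bounds $\|p_1\|_\infty$. Only the upper bounds of Lemma \ref{Lstate} have been used, and $k_3,k_4$ do not appear.
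\end{proof}

\end{document}
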